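\documentclass[journal]{IEEEtran}

\usepackage[noadjust]{cite}
\usepackage{amsmath,amssymb,amsfonts,mathtools,bm,amsthm}
\usepackage[shortlabels]{enumitem}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Lyapunov-Based Stabilizability and Detectability Tests for LPV Systems: An Almost Linear Lower Bound in the Number of Vertices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this technical note, we ask how much more efficient the poly-quadratic stability, detectability and stabilizability tests of Meijer, Dolk and Heemels can be made. We consider discrete-time linear parameter-varying (LPV) systems that depend affinely on $n_p$ parameters varying arbitrarily in a box. The tests then use one Lyapunov matrix for each of the $N=2^{n_p}$ vertices. We prove, without any complexity-theoretic hypothesis, that there is a constant $c_0$ such that no deterministic multitape Turing machine decides any of the three properties in time $O(N/(\log N)^{c_0})$. This holds for systems with $O(n_p)$ states, at most one input or output, and a description of length polynomial in $n_p$. The bound extends to all less conservative tests that certify a stabilizing causal controller, or a stabilizing observer gain scheduled on the current parameter. We also show that, when an inverse-polynomial Lyapunov margin is promised, poly-quadratic stability and detectability are PSPACE-complete, whereas quadratic stability and asymptotic stability itself are in coNP.
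\end{abstract}

\section{Introduction}
\IEEEPARstart{L}{yapunov} functions (LFs) turn questions about trajectories into inequalities that a computer can solve. For a linear time-invariant system with matrices $(A,B,C)$, this translation is both exact and cheap. Detectability, for instance, amounts to the linear matrix inequality (LMI) $\bar P-A^\top\bar PA+C^\top C\succ0$ in a single matrix $\bar P\succ 0$~\cite{Hespanha}. For polytopic LPV systems, the corresponding theory is built on poly-quadratic (poly-Q) LFs, which interpolate one matrix per vertex~\cite{Daafouz,Heemels}. Meijer, Dolk and Heemels~\cite{MDH} proved that a strictly polytopic system with vertex matrices $A_v$, $v\in\mathcal V$, is poly-Q detectable exactly when there are $\bar P_v\succ0$ with
\begin{equation}
\bar P_v-A_v^\top\bar P_wA_v+C^\top C\succ0,\text{ for all }v,w\in\mathcal V.
\label{eq:det}
\end{equation}
They gave related conditions for stability and stabilizability and, in~\cite{MDH2}, certificates of infeasibility. Since~\eqref{eq:det} contains neither gains nor slack variables, it has only $Nn_x(n_x+1)/2$ unknowns for $n_x$ states and $N$ vertices.

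In this note, we study the factor $N$ that remains. If $n_p$ parameters range over a box, as in the case study of~\cite{MDH}, then $n_p+1$ matrices describe the parameter dependence, but $N=2^{n_p}$. Such growth is a familiar concern in LPV design~\cite{Hoffmann}. However, the vertex matrices are highly redundant, and one may hope that further eliminations lead to an equivalent test of much smaller cost.

To our knowledge, existing results do not rule this out. Stability problems and Lyapunov inequalities with interval or polytopic uncertainty are known to be NP-hard~\cite{Nemirovskii,BenTal,Vlassis}, which gives only conditional bounds. Boundedness of matrix products is undecidable~\cite{Blondel}, and recognizing whether a family of LMIs is a valid stability criterion is PSPACE-complete~\cite{AJPR12}, but neither result concerns the feasibility of a given criterion. Recent unconditional obstructions concern the bit length of static output feedback gains~\cite{ACNT} and LMI descriptions of entire sets of gains~\cite{Lee}, rather than the cost of a yes-or-no answer.

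Our contributions are as follows. Firstly, we prove that, for some constant $c_0$, poly-Q stability, detectability and stabilizability of systems with box parameters cannot be decided in time $O(N/(\log N)^{c_0})$ on a deterministic multitape Turing machine (Theorem~\ref{thm:main} below). The bound is unconditional, and the hard systems are described by only $(\log N)^{O(1)}$ bits. In the worst case, and up to logarithmic factors, every exact test therefore takes as long as listing the vertices. Secondly, we show that reducing conservatism does not help. The same bound holds for any test that accepts every system admitting a poly-Q stabilizing polytopic gain, provided that acceptance guarantees a stabilizing causal controller or, for detectability, a stabilizing gain $L(p_k)$. Thirdly, under the promise of an inverse-polynomial margin, we prove that poly-Q stability and detectability are PSPACE-complete, while quadratic and asymptotic stability are in coNP (Theorem~\ref{thm:margin}). In this setting, the poly-Q relaxation is thus harder than the property it certifies, unless $\mathrm{coNP}=\mathrm{PSPACE}$.

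Deriving unconditional bounds from games and the time hierarchy theorem is a classical method~\cite{CKS,Stockmeyer}, which Berkholz~\cite{Berkholz} applied to consistency tests in constraint satisfaction. The difficulty here is that the parameter has no memory and enters only affinely, and that an almost linear bound in $N$ allows essentially one parameter per bit of a game position.

The note is structured as follows. Section~\ref{sec:prelim} introduces the model class and the games. Sections~\ref{sec:stab} and~\ref{sec:det} convert games into controller and observer design problems. The complexity bounds follow in Section~\ref{sec:compl}, and Section~\ref{sec:concl} concludes. Proofs are collected in the Appendix.

{\bf Notation.} We write $\mathbb N=\{0,1,\ldots\}$ and $\mathbb N_{[n,m]}=\{n,\ldots,m\}$. The symbols $\succ$ and $\succcurlyeq$ refer to the semidefinite order, $\|\cdot\|$ is the Euclidean or spectral norm, and $\otimes$ is the Kronecker product. By $(x,y)$ we mean a stacked column vector, and $\bm e_i$ is the $i$-th unit vector. The function $\dist(x,y)=\sum_i(x_i+y_i-2x_iy_i)$ is affine in each argument and equals the Hamming distance on binary vectors. The base of $\log$ is two.

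\section{Model class and preliminaries}\label{sec:prelim}
We study systems
\begin{equation}
x_{k+1}=A(p_k)x_k+Bu_k,\qquad y_k=Cx_k,
\label{eq:sys}
\end{equation}
with $x_k\in\mathbb R^{n_x}$, $u_k\in\mathbb R^{n_u}$ and $y_k\in\mathbb R^{n_y}$. Every sequence $\bm p=\{p_k\}_{k\in\mathbb N}$ in $\mathbb P=[0,1]^{n_p}$ is admissible.

\begin{definition}
The system~\eqref{eq:sys} is a box system if $A(\pi)=A^{(0)}+\sum_{l=1}^{n_p}\pi_lA^{(l)}$. As an input to an algorithm, it is given by the rational matrices $A^{(0)},\ldots,A^{(n_p)}$, $B$ and $C$.
\end{definition}

\noindent Let $\mathcal V=\{0,1\}^{n_p}$, $N=2^{n_p}$, $A_v=A(v)$ and $\xi_v(\pi)=\prod_l\big(v_l\pi_l+(1-v_l)(1-\pi_l)\big)$. Then $A(\pi)=\sum_{v\in\mathcal V}\xi_v(\pi)A_v$, and this representation is strictly polytopic in the sense of~\cite{MDH}.

\subsection{Stability notions and margins}
Consider a system $x_{k+1}=M(k,\bm p)x_k$. It is globally uniformly asymptotically stable (GUAS) if its solutions are bounded and tend to zero, both uniformly in $\bm p$ and $\|x_0\|\leqslant1$.

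\begin{definition}
The system is GUAS with margin $\delta\in(0,1)$ if some function $V$ satisfies, for all $\pi$, $x$, $k$ and $\bm p$,
\begin{equation}
\begin{gathered}
\delta\|x\|^2\leqslant V(\pi,x)\leqslant\|x\|^2,\\
V(p_{k+1},M(k,\bm p)x)\leqslant V(p_k,x)-\delta\|x\|^2.
\end{gathered}
\label{eq:lf}
\end{equation}
It is poly-Q stable (poly-QS) with margin $\delta$ if one can take $V(\pi,x)=\sum_v\xi_v(\pi)x^\top\bar P_vx$, and quadratically stable with margin $\delta$ if the $\bar P_v$ can also be taken equal. It is poly-QS, or quadratically stable, if it is so with some margin.
\end{definition}

\begin{definition}\label{def:polyq}
The system~\eqref{eq:sys} is poly-Q detectable (with margin $\delta$) if $M=A(p_k)+L(k,\bm p)C$ gives a poly-QS system (with margin $\delta$) for some gain $L$. Poly-Q stabilizability is defined likewise, with $M=A(p_k)+BK(k,\bm p)$.
\end{definition}

\noindent Apart from the normalization of $V$, the poly-Q notions are those of~\cite{MDH}. In particular, the gains may depend on future parameters. A gain is \emph{polytopic} if it has the form $\sum_v\xi_v(p_k)\bar K_v$. We call~\eqref{eq:sys} \emph{causally stabilizable} if some rule that determines $u_k$ from $x_0,\ldots,x_k,p_0,\ldots,p_k$ achieves $x_k\to0$ for all $x_0$ and $\bm p$. The rule need not be linear or continuous.

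\subsection{Relevant LMI-based conditions}
We use three facts about vertex conditions. The first goes back to~\cite{Daafouz}, the second is a quantitative form of an invariance observed in~\cite{AJPR14}, and the third is~\cite[Theorem~1]{MDH}.

\begin{lemma}\label{lem:vertex}
Let $M(k,\bm p)=\sum_v\xi_v(p_k)M_v$.
\begin{enumerate}[label=(L\ref{lem:vertex}.\arabic*),leftmargin=*]
\item\label{L11} This system is poly-QS with margin $\delta$ if and only if there are symmetric $\bar P_v$ such that, for all $v,w\in\mathcal V$,
\begin{equation}
\delta I\preccurlyeq\bar P_v\preccurlyeq I,\quad M_v^\top\bar P_wM_v\preccurlyeq\bar P_v-\delta I.
\label{eq:vertex}
\end{equation}
\item\label{L12} In that case, the system with vertex matrices $M_v^\top$ is poly-QS with margin $\delta^2$.
\item\label{L13} A box system is poly-Q detectable if and only if~\eqref{eq:det} holds for some $\bar P_v\succ0$. The gain can then be chosen polytopic.
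\end{enumerate}
\end{lemma}

\subsection{Games and their encoding by vertices}
\begin{definition}
A game of size $(m,g)$ is a Boolean circuit with inputs $(s,c,a)\in\{0,1\}^m\times\{0,1\}^2$, with $g$ two-input gates, and with $m$ outputs $F(s,c,a)$, each of which is an input or a gate. For every $s$, $F(s,\cdot,\cdot)$ must depend on at most one of $c$ and $a$. A position $s\in\{0,1\}^m$ is live if $s_1=1$.
\end{definition}

\noindent In one round, a coin supplies $c$, a player supplies $a$, and $s$ is replaced by $F(s,c,a)$. Play stops at the first position that is not live.

\begin{definition}
A game is endless if there are a nonempty set $\mathcal S$ of live positions and a map $\alpha\colon\mathcal S\to\{0,1\}$ such that $F(s,c,\alpha(s))\in\mathcal S$ for all $s\in\mathcal S$ and both $c$. It has duration at most $T\geqslant1$ if some $f\colon\{0,1\}^m\to[0,1]$ satisfies
\begin{equation}
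f(s)\geqslant\tfrac1T+\tfrac12\big(f_0(s)+f_1(s)\big)\text{ for all live }s,
\label{eq:bellman}
\end{equation}
where $f_c(s)=\max_af(F(s,c,a))$.
\end{definition}

\noindent A game is endless precisely when, from some position, the player can keep it going forever whatever the coins are: take for $\mathcal S$ the set of all such positions. If, with fair coins, the expected number of rounds is at most $T$ for every initial position and strategy, then the maximal expected number divided by $T$ satisfies~\eqref{eq:bellman}.

To a game we assign
\begin{equation}
n_p=m+4+5g
\label{eq:np}
\end{equation}
parameters. One of them, denoted by $c(\pi)$, represents the coin. We put $\tau(\pi)=2c(\pi)-1$ and $E(\pi)=(1,\pi)$, and we obtain $\tilde\pi$ from $\pi$ by replacing $c(\pi)$ with $1-c(\pi)$. The next lemma expresses the rules as a penalty on consecutive vertices.

\begin{lemma}\label{lem:enc}
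Given a game, one can compute in polynomial time an affine map $R\colon\mathbb P\to\mathbb R^{1\times(n_p+1)}$, with integer coefficients whose moduli sum to $O(n_p)$, such that $D(w,v)=R(w)E(v)$, $v,w\in\mathcal V$, has the following properties.
\begin{enumerate}[label=(L\ref{lem:enc}.\arabic*),leftmargin=*]
\item\label{L21} $D(w,v)\in\mathbb N_{[0,2n_p]}$, $D(\tilde w,v)=D(w,v)$ and $D(w,v)+D(w,\tilde v)\geqslant1$.
\item\label{L22} If the game is endless, there is a nonempty $\mathcal V_\infty\subseteq\mathcal V$, closed under $v\mapsto\tilde v$, such that every $v\in\mathcal V_\infty$ has some $w\in\mathcal V_\infty$ with $D(w,v)=0$.
\item\label{L23} If it is not endless, it has duration at most $2\cdot3^{2^m}$.
\item\label{L24} If it has duration at most $T$, there are $\phi,\kappa\colon\mathcal V\to\mathbb R$ with $|\phi|\leqslant1$, $|\phi(v)-\phi(\tilde v)|\leqslant\frac12$ and $|\kappa|\leqslant\frac14$ such that, for $\theta=1/(2T)$ and all $v,w$,
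\begin{equation}
\phi(w)+\tau(w)\kappa(v)\leqslant\phi(v)-\theta+3D(w,v).
\label{eq:key}
\end{equation}
\end{enumerate}
\end{lemma}

\noindent From here on, $\eta=1/(16n_p)$, so that $0\leqslant\eta D\leqslant\frac18$. We also write $\delta_T=a_0n_p^{-4}T^{-2}$, where $a_0>0$ is a sufficiently small absolute constant.

\section{Controller design and stabilizability}\label{sec:stab}
With a game we associate the single-input box system
\begin{equation}
\Sigma_{\rm c}\colon\quad
\begin{aligned}
z_{k+1}&=z_k+\tau(p_k)b_k-\eta R(p_k)q_k,\\
b_{k+1}&=u_k,\\
q_{k+1}&=E(p_k)z_k,
\end{aligned}
\label{eq:Sc}
\end{equation}
where $z_k$ and $b_k$ are scalars, so that $n_x=n_p+3$. Eliminating $b$ and $q$ gives
\begin{equation}
z_{k+2}=z_{k+1}+\tau(p_{k+1})u_k-\eta D(p_{k+1},p_k)z_k.
\label{eq:second}
\end{equation}
A parameter sequence that breaks the rules thus damps the state, and the input acts as a bet on the next coin.

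\begin{theorem}\label{thm:c}
The following statements hold for every game.
\begin{enumerate}[label=(T\ref{thm:c}.\arabic*),leftmargin=*]
\item\label{T11} If it has duration at most $T$, then $\Sigma_{\rm c}$ is poly-Q stabilizable with margin $\delta_T$ by a polytopic gain.
\item\label{T12} If it is endless, then $\Sigma_{\rm c}$ is neither causally stabilizable nor poly-Q stabilizable.
\end{enumerate}
\end{theorem}

\noindent By~\ref{L23}, one of the two cases always applies. Note that~\ref{T12} covers the gains with preview in Definition~\ref{def:polyq}.

\begin{remark}\label{rem:tests}
The conditions in~\cite[Theorems~2 and~3]{MDH} and~\cite[(T4.3)]{MDH} are all exact for $\Sigma_{\rm c}$. Each implies poly-Q stabilizability, and each holds when a polytopic gain renders the closed loop poly-QS. For~\cite[Theorem~3]{MDH}, the latter is verified in the Appendix. For the other two it is proved in~\cite{MDH}.
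\end{remark}

\section{Observer design and detectability}\label{sec:det}
\subsection{Systems with one output}
Let $(A,B)$ be the matrices of $\Sigma_{\rm c}$, and let $\Sigma_{\rm o}$ be the box system with state matrix $A^\top(\pi)$ and output matrix $B^\top$.

\begin{theorem}\label{thm:o}
The following statements hold for every game.
\begin{enumerate}[label=(T\ref{thm:o}.\arabic*),leftmargin=*]
\item\label{T21} If it has duration at most $T$, then $\Sigma_{\rm o}$ is poly-Q detectable with margin $\delta_T^2$.
\item\label{T22} If it is endless, then no gain of the form $L(p_k)$ renders the error system of $\Sigma_{\rm o}$ GUAS, and $\Sigma_{\rm o}$ is not poly-Q detectable.
\end{enumerate}
\end{theorem}

\subsection{Systems without outputs}
In Theorems~\ref{thm:c} and~\ref{thm:o}, the gain plays against the parameter. We now show that the search for a poly-Q LF can take over this role, so that the difficulty is already present in~\eqref{eq:det} with $C=0$. Let
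\begin{gather*}
H=\tfrac1{\sqrt2}\begin{bmatrix}1&1\\1&-1\end{bmatrix},\quad
M(\pi)=\begin{bmatrix}H&HG(\pi)\\W(\pi)H&0\end{bmatrix},\\
G(\pi)=-\eta\diag\{R(\pi),R(\pi)\},\\
W(\pi)=\diag\{E(\pi),E(\tilde\pi)\}.
\end{gather*}
We define $\Sigma_{\rm s}$ as the autonomous box system with $A(\pi)=H\otimes M(\pi)$, which has $n_x=4(n_p+2)$. The Kronecker factor serves only to make the entries rational.

\begin{theorem}\label{thm:s}
The system $\Sigma_{\rm s}$ is GUAS for every game. Moreover:
\begin{enumerate}[label=(T\ref{thm:s}.\arabic*),leftmargin=*]
\item\label{T31} If the game has duration at most $T$, then $\Sigma_{\rm s}$ is poly-QS with margin $\delta_T$.
\item\label{T32} If it is endless, then $\Sigma_{\rm s}$ is not poly-QS.
\end{enumerate}
\end{theorem}

\noindent The first two state components of $M$ stand for the two values of the coin. By the parallelogram law, a function that is quadratic in the state must average over them. A general LF is free of this constraint.

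\section{Computational complexity}\label{sec:compl}
\subsection{An unconditional lower bound}
In view of~\eqref{eq:np}, we need games with few gates that simulate $2^\ell$ steps of a computation using barely more than $\ell$ bits. The usual simulation~\cite{CKS} stores a time and a tape address, which costs $2\ell$ bits. We use the dyadic scales familiar from~\cite{Hennie,Pippenger} to fit both into one register.

\begin{lemma}\label{lem:sim}
Fix a deterministic multitape Turing machine. Given $\ell\geqslant2$ and an input of length $n$ on which it halts in fewer than $2^\ell$ steps, one can construct, in time polynomial in $n+\ell$, a game with
\[
\ell\leqslant m\leqslant\ell+O(n+\log\ell),\qquad g=O(n+\log\ell),
\]
that is endless if and only if the machine accepts the input.
\end{lemma}

\noindent This leads to our main result.

\begin{theorem}\label{thm:main}
There is a constant $c_0$ with the following property. Consider box systems with $n_x\leqslant4(n_p+2)$, $n_u+n_y\leqslant1$ and entries of at most $c_0\log n_p$ bits. No deterministic multitape Turing machine performs any of the following tasks on these systems in time $O(N/(\log N)^{c_0})$.
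\begin{enumerate}[label=(T\ref{thm:main}.\arabic*),leftmargin=*]
\item\label{T41} Decide whether a system that is known to be GUAS is poly-QS.
\item\label{T42} Distinguish poly-Q detectable systems from those for which no gain $L(p_k)$ renders the error system GUAS.
\item\label{T43} Distinguish systems that are poly-Q stabilizable by a polytopic gain from those that are neither causally nor poly-Q stabilizable.
\end{enumerate}
In addition, each task is EXPTIME-hard.
\end{theorem}

\noindent In particular, for no $\gamma<2$ can feasibility of~\eqref{eq:det}, or of the conditions in Remark~\ref{rem:tests}, be decided in this model in time $\gamma^{n_p}$ times a polynomial in the input length. The algorithm need not use LMIs, and it need not return an LF or a gain. Since any answer is allowed between the two classes in~\ref{T42} and~\ref{T43}, the bound also covers less conservative tests based on richer classes of LFs.

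\begin{remark}
The exponent one in Theorem~\ref{thm:main} refers to multitape Turing machines. For polynomially equivalent models, such as random access machines, the theorem excludes time $O(N^{\beta})$ for some $\beta>0$. Conversely, the feasible systems in the proof have margin at least $2^{-O(N)}$, so the ellipsoid method~\cite{GLS} applied to the vertex LMIs classifies the hard systems in time $N^{O(1)}$.
\end{remark}

\subsection{Well-conditioned systems}
Margins as small as $2^{-O(N)}$ are far below the tolerance of a numerical solver. We therefore also consider the \emph{well-conditioned problem} for a given property. Its input is a box system and an integer $1/\delta\geqslant2$ written in unary. It is promised that the system either has the property with margin $\delta$ or does not have the property at all.

\begin{theorem}\label{thm:margin}
The well-conditioned problem is
\begin{enumerate}[label=(T\ref{thm:margin}.\arabic*),leftmargin=*]
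\item\label{T51} PSPACE-complete for poly-QS, for poly-Q detectability, and for poly-Q stabilizability by a polytopic gain;
\item\label{T52} PSPACE-hard for poly-Q stabilizability;
\item\label{T53} in coNP for quadratic stability and for GUAS.
\end{enumerate}
The hardness statements hold already for $n_u+n_y\leqslant1$.
\end{theorem}

\noindent Statement~\ref{T53} follows from standard arguments and is included for comparison. Poly-QS is implied by quadratic stability and implies GUAS. In the well-conditioned problem, failure of either of these two has a short, efficiently checkable certificate. Failure of poly-QS, in general, has none unless $\mathrm{NP}=\mathrm{PSPACE}$. Under that assumption, the certificates of~\cite{MDH2} cannot be replaced by ones of polynomial size.

\section{Conclusions}\label{sec:concl}
We have shown that, for LPV systems with box parameters, the factor $N$ in the cost of the tests of~\cite{MDH} is unavoidable in the worst case, up to logarithmic factors and in the multitape Turing model. For well-conditioned systems, poly-Q stability and detectability are PSPACE-complete. Our constructions use a state dimension proportional to $n_p$ and parameters that enter several matrix entries, so they do not cover interval matrices. It also remains open whether the bound can be raised towards $N^2$, the number of inequalities in~\eqref{eq:det}.

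\begin{thebibliography}{99}
\bibitem{Hespanha} J.~P. Hespanha, \emph{Linear Systems Theory}. Princeton Univ. Press, 2018.
\bibitem{Daafouz} J.~Daafouz and J.~Bernussou, ``Parameter dependent Lyapunov functions for discrete time systems with time varying parametric uncertainties,'' \emph{Syst. Control Lett.}, vol.~43, pp.~355--359, 2001.
\bibitem{Heemels} W.~P.~M.~H. Heemels, J.~Daafouz and G.~Millerioux, ``Observer-based control of discrete-time LPV systems with uncertain parameters,'' \emph{IEEE Trans. Autom. Control}, vol.~55, pp.~2130--2135, 2010.
\bibitem{MDH} T.~J. Meijer, V.~S. Dolk and W.~P.~M.~H. Heemels, ``Efficient Lyapunov-based stabilizability and detectability tests: From LTI to LPV systems,'' arXiv:2303.10633, 2023.
\bibitem{MDH2} T.~J. Meijer, V.~S. Dolk and W.~P.~M.~H. Heemels, ``Certificates of nonexistence for Lyapunov-based stability, stabilizability and detectability of LPV systems,'' arXiv:2305.15982, 2023.
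\bibitem{Hoffmann} C.~Hoffmann and H.~Werner, ``Complexity of implementation and synthesis in linear parameter-varying control,'' in \emph{IFAC World Congress}, 2014.
\bibitem{Nemirovskii} A.~Nemirovskii, ``Several NP-hard problems arising in robust stability analysis,'' \emph{Math. Control Signals Syst.}, vol.~6, pp.~99--105, 1993.
\bibitem{BenTal} A.~Ben-Tal and A.~Nemirovski, ``On tractable approximations of uncertain linear matrix inequalities affected by interval uncertainty,'' \emph{SIAM J. Optim.}, vol.~12, pp.~811--833, 2002.
\bibitem{Vlassis} N.~Vlassis and R.~Jungers, ``Polytopic uncertainty for linear systems: New and old complexity results,'' arXiv:1310.1930, 2013.
\bibitem{Blondel} V.~D. Blondel and J.~N. Tsitsiklis, ``The boundedness of all products of a pair of matrices is undecidable,'' \emph{Syst. Control Lett.}, vol.~41, pp.~135--140, 2000.
\bibitem{AJPR12} A.~A. Ahmadi, R.~M. Jungers, P.~A. Parrilo and M.~Roozbehani, ``When is a set of LMIs a sufficient condition for stability?'' arXiv:1201.3227, 2012.
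\bibitem{ACNT} A.~A. Ahmadi, A.~Chaudhry, I.~Narang and Y.~Tang, ``Complexity of output feedback stabilization,'' arXiv:2609.20636, 2026.
\bibitem{Lee} D.~Lee, ``When can a control problem be turned into an LMI? Algebraic and topological obstructions to convexification,'' arXiv:2612.42821, 2026.
\bibitem{CKS} A.~K. Chandra, D.~C. Kozen and L.~J. Stockmeyer, ``Alternation,'' \emph{J. ACM}, vol.~28, pp.~114--133, 1981.
\bibitem{Stockmeyer} L.~J. Stockmeyer and A.~K. Chandra, ``Provably difficult combinatorial games,'' \emph{SIAM J. Comput.}, vol.~8, pp.~151--174, 1979.
\bibitem{Berkholz} C.~Berkholz, ``Lower bounds for existential pebble games and $k$-consistency tests,'' \emph{Log. Methods Comput. Sci.}, vol.~9, no.~4, 2013.
\bibitem{AJPR14} A.~A. Ahmadi, R.~M. Jungers, P.~A. Parrilo and M.~Roozbehani, ``Joint spectral radius and path-complete graph Lyapunov functions,'' \emph{SIAM J. Control Optim.}, vol.~52, pp.~687--717, 2014.
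\bibitem{Hennie} F.~C. Hennie and R.~E. Stearns, ``Two-tape simulation of multitape Turing machines,'' \emph{J. ACM}, vol.~13, pp.~533--546, 1966.
\bibitem{Pippenger} N.~Pippenger and M.~J. Fischer, ``Relations among complexity measures,'' \emph{J. ACM}, vol.~26, pp.~361--381, 1979.
\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz and A.~Schrijver, \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{Shamir} A.~Shamir, ``IP = PSPACE,'' \emph{J. ACM}, vol.~39, pp.~869--877, 1992.
\bibitem{Arora} S.~Arora and S.~Kale, ``A combinatorial, primal-dual approach to semidefinite programs,'' \emph{J. ACM}, vol.~63, no.~2, 2016.
\bibitem{Jain} R.~Jain, Z.~Ji, S.~Upadhyay and J.~Watrous, ``QIP = PSPACE,'' \emph{J. ACM}, vol.~58, no.~6, 2011.
\end{thebibliography}

\section*{Appendix}
\subsection{Existing results}
\begin{lemma}[Finsler]\label{lem:finsler}
If a symmetric matrix $\Psi$ is positive definite on $\ker C$, then $t\Psi+C^\top C\succ0$ for all sufficiently small $t>0$.
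\end{lemma}

\begin{lemma}[Time hierarchy~\cite{Hennie}]\label{lem:hier}
If $t_2$ is time constructible, $t_1(n)\geqslant n$ and $t_1\log t_1=o(t_2)$, then some language is decidable in time $O(t_2)$, but not in time $O(t_1)$, on deterministic multitape Turing machines.
\end{lemma}

\begin{lemma}[\cite{Shamir}]\label{lem:ip}
Every language in PSPACE has a polynomial-time public-coin verifier such that, for inputs in the language, some prover is accepted for all coin values and, for other inputs, every prover is accepted with probability at most $\frac12$.
\end{lemma}

\begin{lemma}[Matrix multiplicative weights~\cite{Arora}]\label{lem:mmw}
Let $Y_1,\ldots,Y_J$ be symmetric $d$-by-$d$ matrices with $\|Y_j\|\leqslant1$, and let $0<\beta\leqslant\frac12$. Let $Z_j$ be $\exp(\beta\sum_{i<j}Y_i)$ divided by its trace. Then
\[
\lambda_{\max}\Big(\sum_jY_j\Big)\leqslant\sum_j\tr(Z_jY_j)+\beta J+\frac{\ln d}{\beta}.
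\]
\end{lemma}

\subsection{Proofs}
\begin{proof}[Proof of Lemma~\ref{lem:vertex} and Remark~\ref{rem:tests}]
{\bf\ref{L11}:} Evaluating~\eqref{eq:lf} at vertices gives~\eqref{eq:vertex}. Conversely, multiply the second inequality in~\eqref{eq:vertex} by $\xi_v(p_k)\xi_w(p_{k+1})$, sum over $v$ and $w$, and use the convexity of $x\mapsto x^\top\bar P_wx$.

{\bf\ref{L12}:} Put $S_v=\bar P_v^{-1}$ and $Q_v=M_vS_vM_v^\top+\delta I$. From $M_v^\top\bar P_wM_v\preccurlyeq(1-\delta)\bar P_v$, we get $M_vS_vM_v^\top\preccurlyeq(1-\delta)S_w\preccurlyeq S_w-\delta I$. Hence,
\begin{equation}
\delta I\preccurlyeq Q_v\preccurlyeq S_w\preccurlyeq\delta^{-1}I,\text{ for all }v,w.
\label{eq:Q}
\end{equation}
It follows that $M_vQ_wM_v^\top\preccurlyeq M_vS_vM_v^\top=Q_v-\delta I$, so the matrices $\delta Q_v$ give margin $\delta^2$.

{\bf Remark~\ref{rem:tests}:} After a Schur complement, the condition in~\cite[Theorem~3]{MDH} asks for $\bar S_v\succ0$ and $X_v$ with
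\[
X_v+X_v^\top-X_v^\top\bar S_w^{-1}X_v-A_v\bar S_vA_v^\top+BB^\top\succ0.
\]
Take $M_v=A_v+B\bar K_v$ above, $X_v=tQ_v$ and $\bar S_v=tS_v$. By~\eqref{eq:Q}, the left-hand side dominates $t(Q_v-A_vS_vA_v^\top)+BB^\top$. On $\ker B^\top$, the quadratic form of $Q_v-A_vS_vA_v^\top$ equals that of $\delta I$, so Lemma~\ref{lem:finsler} applies.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:enc}]
We split a vertex $v$ into values for the $m+2+g$ inputs and gates of the circuit, two further bits $c(v)$ and $a(v)$, and $4g$ bits $\chi_{i\rho}(v)$. Here $i$ is a gate and $\rho\in\{0,1\}^3$ is one of the four rows of its truth table. Let $\operatorname{in}(v)$ and $s(v)$ list the values at the inputs and outputs of the circuit. Let $\omega_i(v)\in\{0,1\}^3$ list those at the inputs and the output of gate $i$. Define
\begin{align*}
D(w,v)={}&\dist\big(\operatorname{in}(w),(s(v),c(v),a(v))\big)+\big(1-s_1(v)\big)\\
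&+\sum_{i=1}^g\Big(1-\sum_\rho\chi_{i\rho}(w)\big(1-\dist(\omega_i(v),\rho)\big)\Big).
\end{align*}
This is affine in each argument and is a sum of $O(n_p)$ monomials with bounded integer coefficients, which defines $R$.

At most one row $\rho$ equals $\omega_i(v)$. Hence, the term of gate $i$ lies in $\mathbb N_{[0,9]}$, and it can vanish only if $v$ evaluates that gate correctly. In that case, it does vanish when $\chi(w)$ marks just the matching row. Call $v$ \emph{legal} if it evaluates all gates correctly and $s(v)$ is live. Put $s^+(v)=F(s(v),c(v),a(v))$. Thus, $D(w,v)=0$ implies that $v$ is legal and, if $w$ is legal too, that $s(w)=s^+(v)$.

{\bf\ref{L21}:} We have $0\leqslant D\leqslant m+3+9g\leqslant2n_p$. The bit $c(w)$ does not occur in $D$, and $\operatorname{in}(w)$ cannot agree with both $c(v)$ and $c(\tilde v)$.

{\bf\ref{L22}:} Let $\mathcal V_\infty$ consist of the legal $v$ with $s(v)\in\mathcal S$ and $a(v)=\alpha(s(v))$. It is closed under $v\mapsto\tilde v$. Evaluating the circuit at $(s,0,\alpha(s))$, $s\in\mathcal S$, shows that it is nonempty. Given $v\in\mathcal V_\infty$, let $w$ evaluate the circuit at $(s(v),c(v),a(v))$, let $a(w)=\alpha(s^+(v))$, and let $\chi(w)$ mark the rows $\omega_i(v)$. Then $w\in\mathcal V_\infty$ and $D(w,v)=0$.

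{\bf\ref{L23}:} Give rank $0$ to the positions that are not live. For $j=1,2,\ldots$, give rank $j$ to each unranked $s$ such that, for every $a$, some $c$ leads to a position of rank below $j$. Any positions that remain unranked would make the game endless, so all ranks exist and are at most $2^m$. Since $F(s,\cdot,\cdot)$ depends on at most one bit, the same $c$ works for both $a$. Set $f(s)=1-3^{-j}$ at rank $j$. For $j\geqslant1$,
\[
\tfrac12\big(f_0(s)+f_1(s)\big)\leqslant1-\tfrac123^{1-j}=f(s)-\tfrac123^{-j}.
\]

{\bf\ref{L24}:} Set $\phi(v)=\frac12f(s^+(v))$ if $v$ is legal and $\phi(v)=-1$ otherwise. Set $\kappa(v)=\frac14(f_0-f_1)(s^+(v))$. The stated bounds hold, because $v$ is legal if and only if $\tilde v$ is. If $D(w,v)\geqslant1$, the left-hand side of~\eqref{eq:key} is at most $\frac34$ and the right-hand side is at least $\frac32$. If $D(w,v)=0$ and $w$ is not legal, they are at most $-\frac34$ and at least $-\frac12$, respectively. In the remaining case, $s=s(w)=s^+(v)$ is live and $\phi(w)\leqslant\frac12f_{c(w)}(s)$. For either value of $c(w)$, the left-hand side is then at most $\frac14(f_0(s)+f_1(s))$, which is at most $\phi(v)-\theta$ by~\eqref{eq:bellman}.
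\end{proof}

Both constructions use the following auxiliary result.

\begin{lemma}\label{lem:pert}
Let $U$ be orthogonal, $0<\epsilon\leqslant\frac18$, $\Lambda\geqslant1$, and
\[
M_v=\begin{bmatrix}U&UG_v\\W_vU&0\end{bmatrix}\text{ with }\|G_v\|,\|W_v\|\leqslant\Lambda.
\]
Let $\Phi_v$ be symmetric with $\|\Phi_v\|\leqslant1$. Suppose that, for all $v,w$, the matrix $\Gamma=G_wW_v$ is symmetric and
\begin{equation}
\Gamma+2\Gamma^2+\epsilon(U^\top\Phi_wU-\Phi_v)\preccurlyeq-9\epsilon^2I.
\label{eq:pert}
\end{equation}
Then~\eqref{eq:vertex} is feasible with $\delta=\epsilon^2/(4\Lambda^4)$.
\end{lemma}

\begin{proof}
For $x=(z,q)$, put $\zeta=Uz$, $r=UG_vq$, $\mu=\epsilon^2/\Lambda^2$ and
\begin{align*}
V_v^0(x)&=\|z+G_vq\|^2+\|G_vq\|^2=\|\zeta+r\|^2+\|r\|^2,\\
V_v(x)&=V^0_v(x)+2\epsilon\zeta^\top\Phi_v\zeta+\mu\|q\|^2.
\end{align*}
Since $\frac12\|z\|^2\leqslant V_v^0(x)\leqslant2\|z\|^2+3\Lambda^2\|q\|^2$, we have $\mu\|x\|^2\leqslant V_v(x)\leqslant4\Lambda^2\|x\|^2$. The next state is $x_+=M_vx=(\zeta+r,W_v\zeta)$. Using $2r^\top\Gamma\zeta\leqslant\frac12\|r\|^2+2\|\Gamma\zeta\|^2$, we obtain
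\begin{align}
V_w^0(x_+)-V_v^0(x)&=2(\zeta+r)^\top\Gamma\zeta+2\|\Gamma\zeta\|^2-\|r\|^2\nonumber\\
&\leqslant2\zeta^\top(\Gamma+2\Gamma^2)\zeta-\tfrac12\|r\|^2.
\label{eq:V0}
\end{align}
With $\Psi=U^\top\Phi_wU$, the other two terms of $V_w(x_+)$ satisfy
\begin{gather*}
2\epsilon(\zeta+r)^\top\Psi(\zeta+r)\leqslant2\epsilon\zeta^\top\Psi\zeta+16\epsilon^2\|\zeta\|^2+\tfrac12\|r\|^2,\\
\mu\|W_v\zeta\|^2\leqslant\epsilon^2\|\zeta\|^2,
\end{gather*}
where we used $4\epsilon\|\zeta\|\|r\|\leqslant16\epsilon^2\|\zeta\|^2+\frac14\|r\|^2$ and $2\epsilon\leqslant\frac14$. Adding these estimates and applying~\eqref{eq:pert} yields
\[
V_w(x_+)-V_v(x)\leqslant-\epsilon^2\|z\|^2-\mu\|q\|^2\leqslant-\mu\|x\|^2.
\]
It remains to divide $V_v$ by $4\Lambda^2$.
\end{proof}

We always apply Lemma~\ref{lem:pert} with $\epsilon=\eta\theta/4$, so that $\epsilon\leqslant\eta/8$ and $\theta\geqslant64\epsilon$. Since $\eta\|R(v)\|=O(1)$ and $\|E(v)\|^2\leqslant n_p+1$, we can take $\Lambda^2=O(n_p)$. The resulting margin is at least $\delta_T$.

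\begin{proof}[Proof of Theorem~\ref{thm:c}]
{\bf\ref{T11}:} Let $u_k=\epsilon\sum_v\xi_v(p_k)\kappa(v)z_k$. The closed loop has the form in Lemma~\ref{lem:pert}, with second state block $(b,q)$, $U=1$, $G_v=[\,\tau(v)\;\;{-\eta R(v)}\,]$ and $W_v=(\epsilon\kappa(v),E(v))$. Writing $D=D(w,v)$, we have $\Gamma=\epsilon\tau(w)\kappa(v)-\eta D$ and $2\Gamma^2\leqslant\frac14\epsilon^2+\frac12\eta D$. Take $\Phi_v=\phi(v)$. By~\eqref{eq:key}, the left-hand side of~\eqref{eq:pert} is at most
\[
(3\epsilon-\tfrac12\eta)D+\tfrac14\epsilon^2-\epsilon\theta\leqslant-9\epsilon^2.
\]
Lemma~\ref{lem:pert} and~\ref{L11} give the claim.

{\bf\ref{T12}, causal controllers:} Start from $x_0=(1,0,0)$ and $p_0\in\mathcal V_\infty$, so that $z_1=1$. Given $p_k=v\in\mathcal V_\infty$, fix $w$ as in~\ref{L22}. Once $u_k$ has been chosen, select $p_{k+1}\in\{w,\tilde w\}$ with $\tau(p_{k+1})u_k\geqslant0$. As $D(p_{k+1},p_k)=0$, \eqref{eq:second} gives $z_{k+2}\geqslant z_{k+1}$. Hence, $z_k\geqslant1$ for all $k$.

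{\bf\ref{T12}, gains with preview:} Suppose that $\Sigma_{\rm c}$ is poly-Q stabilizable, with LF $V$ and margin $\delta$. Fix $x$, $v$ and $w$. Since $w$ and $\tilde w$ span an edge of $\mathbb P$, the function $V(\cdot,x)$ is affine between them. Apply~\eqref{eq:lf} with $p_0=v$ and $p_1=tw+(1-t)\tilde w$. For each $t\in[0,1]$, this gives an input $u$ such that $x_+=A_vx+Bu$ satisfies
\[
tV(w,x_+)+(1-t)V(\tilde w,x_+)\leqslant V(v,x)-\delta\|x\|^2.
\]
The left-hand side is affine in $t$. It is convex in $u$ and coercive, uniformly in $t$. By the minimax theorem, one $u$ works for all $t$. Using this input at every step of the previous paragraph gives $V(p_{k+1},x_{k+1})\leqslant(1-\delta)V(p_k,x_k)$, which contradicts $z_k\geqslant1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:o}]
Statement~\ref{T21} follows from~\ref{T11} and~\ref{L12} by transposing the gain. For~\ref{T22}, suppose that $L(p_k)$ renders the error system GUAS. Then products of the matrices $A^\top(\pi)+L(\pi)B^\top$ tend to zero uniformly as their length grows, and so do products of their transposes. Thus, $u_k=L^\top(p_k)x_k$ stabilizes $\Sigma_{\rm c}$, contrary to~\ref{T12}. The last assertion follows from~\ref{L13}.
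\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:s}]
A constant orthogonal change of coordinates turns $H\otimes M(\pi)$ into $\diag\{M(\pi),-M(\pi)\}$. It therefore suffices to treat $M$. Its vertex matrices have the form in Lemma~\ref{lem:pert}, with $U=H$ and
\[
\Gamma=-\eta\Delta,\qquad\Delta=\diag\{D(w,v),D(w,\tilde v)\}.
\]
By~\ref{L21}, $\Gamma+2\Gamma^2\preccurlyeq-\frac34\eta\Delta$, and some diagonal entry of $\Delta$ is at least one.

{\bf GUAS:} Let $\psi(\zeta)=\min\{|\zeta_1|,|\zeta_2|\}$, so that $\zeta^\top\Delta\zeta\geqslant\psi(\zeta)^2$. Along any sequence of vertices, summing~\eqref{eq:V0} bounds $\sum_k(\psi(\zeta_k)^2+\|r_k\|^2)$ by a constant times $\|x_0\|^2$. The function $\psi(\zeta)+\psi(H\zeta)$ is homogeneous, continuous and positive for $\zeta\neq0$. Also, $\zeta_{k+1}=H(\zeta_k+r_k)$ implies $\psi(H\zeta_k)\leqslant\psi(\zeta_{k+1})+\|r_k\|$. Together with $q_{k+1}=W(p_k)\zeta_k$, this gives $\sum_k\|x_k\|^2\leqslant K\|x_0\|^2$ for some $K$ independent of the sequence. Applied from time $j\leqslant k$, the same bound gives $\|x_k\|^2\leqslant K\|x_j\|^2$. Summing over $j$ yields $(k+1)\|x_k\|^2\leqslant K^2\|x_0\|^2$. By convexity, this extends to all $\bm p$.

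{\bf\ref{T31}:} Take $\Phi_v=\diag\{\phi(v),\phi(\tilde v)\}$. Both diagonal entries of $H\Phi_wH$ equal $\frac12(\phi(w)+\phi(\tilde w))$, and its off-diagonal entries have modulus at most $\frac14$. Averaging~\eqref{eq:key} over $w$ and $\tilde w$ cancels $\kappa$. Doing so for both $v$ and $\tilde v$ gives
\[
\zeta^\top(H\Phi_wH-\Phi_v)\zeta\leqslant-\theta\|\zeta\|^2+3\zeta^\top\Delta\zeta+\tfrac12|\zeta_1\zeta_2|.
\]
Since some entry of $\Delta$ is at least one, Young's inequality gives $\frac12|\zeta_1\zeta_2|\leqslant\frac\theta2\|\zeta\|^2+\frac1{8\theta}\zeta^\top\Delta\zeta$. The left-hand side of~\eqref{eq:pert} is thus dominated by
\[
\Big(3\epsilon+\frac{\epsilon}{8\theta}-\frac{3\eta}4\Big)\Delta-\frac{\epsilon\theta}2I\preccurlyeq-9\epsilon^2I,
\]
and Lemma~\ref{lem:pert} applies.

{\bf\ref{T32}:} Suppose that~\eqref{eq:vertex} holds. Let $\nu(x)=\max_vx^\top\bar P_vx$, so that $\nu(M_wx)<x^\top\bar P_wx$ for $x\neq0$. Define
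\[
x_v^i=(\bm e_i,\bm e_i\otimes E(v)),\qquad h(v)=\nu(x_v^1)+\nu(x_v^2),
\]
where $i\in\{1,2\}$. Let $v$ minimize $h$ over $\mathcal V_\infty$, and take $w$ as in~\ref{L22}. Since $D(w,v)=0$, the vectors $x^\pm=(x_v^1\pm x_v^2)/\sqrt2$ satisfy $M_wx^+=x_w^1$ and $M_wx^-=x_{\tilde w}^2$. By the parallelogram law for $\bar P_w$,
\[
h(v)\geqslant(x^+)^\top\bar P_wx^++(x^-)^\top\bar P_wx^->\nu(x_w^1)+\nu(x_{\tilde w}^2).
\]
The same holds with $w$ and $\tilde w$ exchanged. Adding the two inequalities gives $2h(v)>h(w)+h(\tilde w)$, which contradicts the choice of $v$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sim}]
Let all heads start at address $0$, and let the machine remain in its final configuration after halting. The \emph{snapshot} at time $t<2^\ell$ consists of an acceptance bit, the state, the scanned symbols and the head addresses, the latter in two's complement with $\ell+4$ bits.

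{\bf Step 1: Computing one bit of a snapshot.} We use a register of $\ell+4$ bits, whose upper $\ell$ bits initially hold $t$, and $O(n+\log\ell)$ further bits. For now, we may query bits of earlier snapshots. The snapshot at time $0$ is known. For $t>0$, the acceptance bit, the state and any bit of an address follow from the snapshot at $t-1$, by propagating a carry.

Now consider a tape with head address $h(\cdot)$. The symbol scanned at time $t$ was written at the last time $\sigma<t$ with $h(\sigma)=h(t)$, and it is determined by the state and the scanned symbols at that time. If there is no such time, it is the initial content of the cell. To find $\sigma$, we maintain $j=h(t)-h(\sigma)$, starting from $\sigma=t-1$ and $|j|\leqslant1$. While $j\neq0$ and $\sigma>0$, we let $2^i$ be the largest power of two that divides $\sigma$ and does not exceed $|j|$. We then decrease $\sigma$ by $2^i$ and update $j$. The head moves at most one cell per step, so no visit is skipped. At the end, either $j=0$ and $\sigma$ is the required time, or $\sigma=0$ and $j$ is the address of a cell not visited before.

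We claim that $|j|\leqslant4\cdot2^i$ at the start of every iteration. This is clear in the first iteration, and whenever $|j|<2^{i+1}$. Otherwise, $2^i$ is the largest power of two dividing $\sigma$, so $i\geqslant i'$, where $i'$ is the previous exponent. If $i>i'$, induction gives $|j|\leqslant5\cdot2^{i'}\leqslant4\cdot2^i$. If $i=i'$, the previous time $\sigma+2^i$ was divisible by $2^{i+1}$. The previous $|j|$ was therefore below $2^{i+1}$, and now $|j|<3\cdot2^i$. This proves the claim.

Consequently, the upper $\ell-i$ bits of the register can hold $\sigma/2^i$, while the lower $i+4$ bits hold $j$ in two's complement. An iteration adds $h(\sigma)$ to the lower part, decrements the upper part, and subtracts the new $h(\sigma)$ from the lower part. The arithmetic is done in place modulo $2^{i+4}$, one queried bit at a time. It is correct because the new $|j|$ is at most $5\cdot2^i$. Moving the boundary for the next iteration only exchanges trailing zeros of $\sigma$ for sign bits of $j$, or conversely. Note that every query concerns the time currently in the upper part.

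{\bf Step 2: Removing the queries.} To check a claimed value of a snapshot bit, we run Step~1 and accept if and only if the result agrees with the claim. At each query, the player supplies an answer. The coin then chooses between continuing with this answer and abandoning the run in order to check the answer. In the latter case, clearing the lower part leaves the queried time in the register, so no stack is needed.

Each new check concerns an earlier time. By induction on $t$, truthful answers lead to acceptance of a true claim for all coins. For a false claim, the coin forces rejection by checking the first false answer, if there is one. The complete program first writes $t=2^\ell-1$ into the register and then checks the claim that the acceptance bit is one.

{\bf Step 3: The circuit.} Apart from the register, the program runs on a control unit, namely a fixed Turing machine with $O(n+\log\ell)$ cells that initially hold the input and $\ell$. A position consists of the live bit, a phase bit that alternates every round, the configuration of the control unit, the register padded to odd length, and a counter modulo that length.

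In every round, the register is rotated by one place and the counter is incremented. The rotation merely wires inputs to outputs, so only the bit that wraps around passes through gates. In even rounds, the control unit makes one step, reading either $a$ or $c$ according to its state. It reads or rewrites a register cell by waiting until the counter shows its address. This eventually happens because the length is odd. Rejection clears the live bit, and after acceptance the control unit idles. In odd rounds, $c=1$ resets the control unit and the counter, and $c=0$ has no further effect. One step of the control unit, the counter, the comparison and the reset take $O(n+\log\ell)$ gates in total.

Call the positions just after a reset \emph{initial}. Their register content is irrelevant, since the program overwrites it. If the machine accepts, a truthful player survives forever from an initial position, whatever resets occur. If it does not, then from any position the coin can stop the game by causing one reset and then forcing rejection. Hence, the game is endless exactly when the machine accepts.
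\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:hier}, some language $\mathcal L$ is decidable in time $O(2^{2^n})$ but not in time $O(2^{2^n}/4^n)$. Apply Lemma~\ref{lem:sim} to a machine for $\mathcal L$, with $\ell=2^n+O(1)$. By~\eqref{eq:np}, an input of length $n\geqslant1$ yields a game with
\[
2^n\leqslant n_p\leqslant2^n+c_1n
\]
for a constant $c_1$. The systems $\Sigma_{\rm s}$, $\Sigma_{\rm o}$ and $\Sigma_{\rm c}$ can be written down in time $2^{O(n)}$. They satisfy the size restrictions if $c_0\geqslant c_1+2$ is large enough. By~\ref{L23} and Theorems~\ref{thm:c}--\ref{thm:s}, performing any one of the three tasks determines whether the game is endless, and hence decides $\mathcal L$. Since
\[
N/(\log N)^{c_0}\leqslant2^{2^n+c_1n-c_0n}\leqslant2^{2^n}/4^n,
\]
this is impossible in time $O(N/(\log N)^{c_0})$. Finally, choosing $\ell$ polynomial in $n$ gives a polynomial-time reduction from any language in EXPTIME, a class that is closed under complement.
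\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:margin}]
{\bf Hardness:} Take a verifier from Lemma~\ref{lem:ip} that stops in fewer than $t$ steps, with $t$ polynomial in the input length. A position consists of the live bit, a configuration of the verifier and a clock. The player supplies the bits of the prover, and the state of the verifier selects whether $a$ or $c$ is read. Acceptance restarts the verifier and the clock. Rejection, or a clock value of at least $t$, stops the game. This game has polynomial size.

For inputs in the language, the game is endless. For other inputs, it restarts or stops within $t+1$ rounds from any position, and each restarted run is accepted with probability at most $\frac12$. Its duration is therefore at most $T=3(t+1)$, so that $\delta_T^{-2}$ is polynomially bounded. Theorems~\ref{thm:c}--\ref{thm:s} and the closure of PSPACE under complement give all hardness claims.

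{\bf Membership in PSPACE:} As in~\cite{Jain}, we run multiplicative weights without storing the iterates. It suffices to treat detectability. Poly-QS is the case $C=0$, and stabilizability by a polytopic gain reduces to detectability of the transposed system by~\ref{L12} and~\ref{L13}.

Let $\Pi$ be the orthogonal projector onto $\ker C$. Let $\mathcal B$ be the set of families $P=\{P_v\}$ with $0\preccurlyeq P_v\preccurlyeq I$. Let $Y(P)$ be the block-diagonal matrix of order $d=N^2n_x$ with blocks
\[
\delta\,\Pi(A_v^\top P_wA_v-P_v)\Pi-\delta^2(I-\Pi),\qquad v,w\in\mathcal V.
\]
If the system is poly-Q detectable with margin $\delta$, then~\eqref{eq:lf}, restricted to $\ker C$, gives $\|A_v\Pi\|^2\leqslant1/\delta$ and $Y(P^\star)\preccurlyeq-\delta^2I$ for some $P^\star\in\mathcal B$. We test the norm bound at all vertices and reject if it fails. Otherwise, $\|Y(P)\|\leqslant1$ on $\mathcal B$.

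Put $\beta=\delta^2/4$, and take a polynomially bounded integer $J\geqslant\beta^{-2}\ln d$. Define $P^1,\ldots,P^J$ successively, so that $P^j$ minimizes $\tr(Z_jY(\cdot))$ over $\mathcal B$ up to an error $\beta$, where $Z_j$ is as in Lemma~\ref{lem:mmw} with $Y_i=Y(P^i)$. We accept if and only if their average $\hat P$ satisfies $Y(\hat P)\prec0$. If $P^\star$ exists, Lemma~\ref{lem:mmw} gives $\lambda_{\max}(Y(\hat P))\leqslant-\delta^2+3\beta<0$. Conversely, if $Y(\hat P)\prec0$, we add a small multiple of $I$ to each $\hat P_v$ and apply Lemma~\ref{lem:finsler} to obtain a solution of~\eqref{eq:det}.

It remains to bound the space. Up to a constant, $\tr(Z_jY(P))$ equals $\sum_v\tr(X^j_vP_v)$ for matrices with $\|X_v^j\|\leqslant2$. It suffices to minimize each term up to $\beta/N$. This can be done by approximating $X_v^j$ to polynomially many bits and searching exhaustively over matrices $0\preccurlyeq P_v\preccurlyeq I$ on a fixed dyadic grid with polynomially many bits. Each entry of $X^j_v$ is a quotient of two sums with at most $2N^2$ terms. Each term involves the exponential of one $n_x$-by-$n_x$ block of norm at most $\beta J$, and this block depends only on two matrices from each earlier family $P^i$. We accumulate the sums term by term, and recompute these matrices by the same deterministic rule whenever they are needed. The recursion has depth $J$ and uses polynomial space per level. The final test is carried out exactly, one block at a time.

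{\bf\ref{T53}:} Let $t=\delta^{-2}$. If the system is GUAS with margin $\delta$, every product of $t$ vertex matrices has squared norm at most $(1-\delta)^t/\delta\leqslant1/(\delta+t\delta^2)<1$. Conversely, if all these products have norm below one, the system is GUAS by convexity. A product of norm at least one is thus a certificate for the negative case, and it can be checked in polynomial time.

For quadratic stability, consider the compact convex sets of symmetric matrices
\[
\mathcal K_v=\{P\mid\tfrac\delta2I\preccurlyeq P\preccurlyeq2I,\ P-A_v^\top PA_v\succcurlyeq\tfrac\delta2I\}.
\]
In the positive case, $\|A_v\|^2\leqslant1/\delta$, and all $\mathcal K_v$ contain a common ball of radius $\delta^2/4$. In the negative case, their intersection is empty. By Helly's theorem, so is the intersection of at most $n_x(n_x+1)/2+1$ of them. Given these vertices as a certificate, the ellipsoid method~\cite{GLS} distinguishes the two cases in polynomial time.
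\end{proof}

\end{document}
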